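\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\C}{\mathbb C}
\newcommand{\D}{\mathcal D}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\reals}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\fix}{\mathrm{fix}}
\newcommand{\pmo}{\{-1,+1\}}

\begin{document}

\title{The Exact Minimax Rate for Estimating a Prior over a VC Class
from Independent Learning Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Rate of Prior Estimation}
\institute{}
\maketitle

\begin{abstract}
We determine the minimax risk of estimating an $(L,\alpha)$-H\"older smooth
prior over a class of VC dimension $d$ from $T$ independent tasks with $d$
labeled samples each. In the worst case over concept spaces, the risk in total
variation is of order
$\min\{1,L,L^{3d/(3d+2\alpha)}T^{-\alpha/(3d+2\alpha)}\}$. The upper and lower
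bounds differ by a factor depending only on $d$, with no logarithmic or other
growing factor, and they improve both bounds of Yang, Hanneke, and Carbonell.
For $L\ge T^{-1/2}$, the same rate is attained without knowledge of $L$ or
$\alpha$. The upper bounds rest on a new interpolation theorem for VC classes.
\end{abstract}

\section{Introduction}

A learner that faces many related tasks can hope to use the early ones to
prepare for the later ones. One model of this kind of \emph{transfer learning}
draws the target concepts of the tasks independently from an unknown prior
\cite{baxter,yhc13}. Think of a mail service that builds a filter for each of
its users. No user labels enough messages to reveal his or her own rule, but
a large population of users may reveal how the rules are distributed. The
question is how many users this takes.

Yang, Hanneke, and Carbonell \cite{yhc13} proved that, for a concept space of VC
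dimension $d$, the prior is identifiable from $d$ samples per task, and that
fewer samples do not suffice in general. In \cite{yhc15} they studied rates for
priors with an $\alpha$-H\"older density. With $T$ tasks, their upper and lower
bounds on the risk in total variation are
\[
\tilde O\Big(T^{-\frac{\alpha^2}{2(d+2\alpha)(\alpha+2(d+1))}}\Big)
\qquad\text{and}\qquad
\Omega\Big(T^{-\frac{\alpha}{2(d+\alpha)}}\Big).
\]
They asked whether either can be improved. We know of no later improvement in
the literature.

We show that the optimal rate is $\Theta(T^{-\alpha/(3d+2\alpha)})$, and we also
find its dependence on the H\"older constant. For $d=\alpha=1$, for example, the
earlier exponents are $1/30$ and $1/4$, and the correct one is $1/5$. The upper
bound holds for every VC class and every data distribution, and it matches the
lower bound up to a constant factor. We further show that adapting to unknown
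smoothness costs only a constant factor.

The main difficulty is combinatorial. It is classical that every function on a
class $A\subseteq\pmo^k$ of VC dimension $d$ is a sum of functions of $d$
coordinates \cite{fp,smolensky}. Such a sum gives an unbiased estimator from $d$
samples, whose variance depends on the size of the summands. We prove that the
indicators of the elements of $A$ have representations whose Euclidean norms add
up to $O(k^d)$. This is the order of the largest possible number of elements of
$A$.

The proof uses the density and orientation properties of one-inclusion graphs,
due to Haussler, Littlestone, and Warmuth \cite{hlw,haussler} and extended to
hypergraphs in \cite{rbr,dss}. We obtain the version we need by Pabbaraju's
monomial-counting argument \cite{pabbaraju}. The example behind our lower bound
is the multivariate current status model \cite{gw}. In the univariate model,
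Groeneboom, Jongbloed, and Witte \cite{gjw} estimate a twice differentiable
density at the pointwise rate $T^{-2/7}$, which has the same form as our rate.

\section{The Setting}

We work in the model of \cite{yhc15}. Let $\D$ be a distribution on a measurable
space $\X$, and let $\C$ be a class of classifiers $h:\X\to\pmo$ of VC dimension
$d\ge1$. We equip $\C$ with the distance $\rho(h,g)=\D(\{x:h(x)\ne g(x)\})$ and
its Borel $\sigma$-algebra. We assume $(h,x)\mapsto h(x)$ is measurable, so that
labels are random variables. Fix a reference probability measure $\pi_0$ on
$\C$, and write $\|\cdot\|_1$ for the norm of $L_1(\pi_0)$. This space is
separable, because a VC class is totally bounded under $\rho$.

Let $\Pi_\Theta=\{\pi_\theta:\theta\in\Theta\}$ be a family of priors with
densities $f_\theta$ with respect to $\pi_0$. Their total variation distance is
$\|\pi_\theta-\pi_{\theta'}\|=\frac12\|f_\theta-f_{\theta'}\|_1$. For $L>0$ and
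$\alpha\in(0,1]$, a density $f$ is \emph{$(L,\alpha)$-H\"older smooth} if
$|f(h)-f(g)|\le L\rho(h,g)^\alpha$ for all $h,g\in\C$.

In task $t\le T$, a target $h^*_t\sim\pi_{\theta_\star}$ and points
$X_{t1},\dots,X_{td}\sim\D$ are drawn, all independently. The estimator sees
only the pairs $(X_{ti},h^*_t(X_{ti}))$. As in \cite{yhc15}, it may depend on
$\C$, $\D$, $\pi_0$, and $\Pi_\Theta$. Its \emph{risk} is
$\E\|\pi_{\hat\theta_T}-\pi_{\theta_\star}\|$. Our bounds are stated in terms of
\[
\eps(T,L,\alpha)=\min\Big\{1,\;L,\;
L^{\frac{3d}{3d+2\alpha}}\,T^{-\frac{\alpha}{3d+2\alpha}}\Big\}.
\]
Throughout, $C$ and $c$ are positive constants that depend only on $d$ and may
change from line to line. Logarithms are natural, and $[n]=\{1,\dots,n\}$.

We will use the weighted form of the one-inclusion bound \cite{hlw,haussler}. If
$A\subseteq\pmo^k$ has VC dimension at most $d$ and $\phi:A\to[0,\infty)$, then
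\begin{equation}\label{eq:oig}
\sum_{\{y,y'\}}\min\{\phi(y),\phi(y')\}\le d\sum_{y\in A}\phi(y),
\end{equation}
where the left sum is over pairs in $A$ that differ in exactly one coordinate.
This is also a special case of Lemma~\ref{lem:density} in the appendix.

\section{An Upper Bound}\label{sec:upper}

Our main result is the following.

\begin{theorem}\label{thm:upper}
For any $\C$ of VC dimension $d$, any $\D$ and $\pi_0$, any family $\Pi_\Theta$
of priors with $(L,\alpha)$-H\"older smooth densities, and any $T\ge1$, there is
an estimator $\hat\theta_T$ using $d$ samples per task such that
\[
\sup_{\theta_\star\in\Theta}\E\|\pi_{\hat\theta_T}-\pi_{\theta_\star}\|
\le C\,\eps(T,L,\alpha).
\]
\end{theorem}

To state the interpolation theorem behind it, let $A\subseteq\pmo^k$ with
$k\ge d$. A \emph{representation} of $\phi:A\to\reals$ is a family $p$ of
functions $p_S:\pmo^S\to\reals$, indexed by the $d$-element sets
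$S\subseteq[k]$, such that
\[
\phi(y)=\sum_S p_S(y_S)\qquad\text{for all }y\in A.
\]
Its norm is given by $\|p\|_2^2=\sum_S\sum_{u\in\pmo^S}p_S(u)^2$. Let $p^\phi$
be the representation of least norm, which depends linearly on $\phi$. We write
$p^y$ when $\phi$ is the indicator of $y\in A$.

\begin{theorem}\label{thm:interp}
If $A\subseteq\pmo^k$ has VC dimension at most $d\le k$, then every
$\phi:A\to\reals$ has a representation, and
\[
\text{\rm(i)}\quad\sum_{y\in A}\|p^y\|_2\le Ck^d,
\qquad\qquad
\text{\rm(ii)}\quad\|p^\phi\|_2\le Ck^{d-1/200}\max_{y\in A}|\phi(y)|.
\]
\end{theorem}

The proof is in Appendix~\ref{app:interp}. Part (ii) is needed only in
Section~\ref{sec:adapt}.

\begin{proof}[of Theorem~\ref{thm:upper}]
Write $f=f_{\theta_\star}$ and fix an integer $k\ge d$. We construct an
estimate $\hat f_k$ whose mean is a weighted average of histograms of $f$, each
on the partition of $\C$ induced by $k$ random points.

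For $X=(X_1,\dots,X_k)\sim\D^k$ and $g\in\C$, let
$g(X)=(g(X_1),\dots,g(X_k))$. Let $A_X$ be the set of $y\in\pmo^k$ with
$\pi_0(\{h:h(X)=y\})>0$. It has VC dimension at most $d$, and all
representations below are taken on $A_X$. For $\pi_0\times\D^k$-almost every
$(g,X)$ we have $g(X)\in A_X$, and we define
\begin{gather*}
q(g,X)=\pi_0(\{h:h(X)=g(X)\}),\qquad v(g,X)=\frac{\|p^{g(X)}\|_2}{q(g,X)},\\
\bar f(g,X)=\frac{\pi_{\theta_\star}(\{h:h(X)=g(X)\})}{q(g,X)}.
\end{gather*}
Put $\bar v(g)=\E v(g,X)$. By Theorem~\ref{thm:interp}(i),
\begin{equation}\label{eq:vbar}
\int\bar v\,{\rm d}\pi_0=\E\sum_{y\in A_X}\|p^y\|_2\le Ck^d.
\end{equation}
For each $g$, we discard the partitions on which $v$ is unusually large, using
the weight
\[
\omega(g,X)=\frac{\ind[v(g,X)\le2\bar v(g)]}{\P(v(g,X)\le2\bar v(g))}.
\]
Then $\E\omega(g,X)=1$, and $\omega\le2$ by Markov's inequality.

For task $t$, choose a uniformly random $d$-element set $S\subseteq[k]$. Place
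the $d$ points of the task at the positions $S$, and fill the other positions
with fresh draws from $\D$. The resulting $X$ has law $\D^k$, and $X$, $S$, and
$h^*_t$ are independent. The labels $h^*_t(X)_S$ are observed, so we may define
\[
G_t(g)=\binom kd\,\frac{\omega(g,X)}{q(g,X)}\;
p^{g(X)}_S\big(h^*_t(X)_S\big),
\qquad
\hat f_k=\frac1T\sum_{t=1}^TG_t.
\]
The extra randomness is independent across tasks. Since $h^*_t(X)\in A_X$ almost
surely, averaging over $S$ gives
\[
\E[G_t(g)\mid X,h^*_t]=\frac{\omega(g,X)}{q(g,X)}\,\ind[h^*_t(X)=g(X)].
\]
Hence $\E\hat f_k(g)=\E[\omega(g,X)\bar f(g,X)]$. Averaging the square in the
same way,
\[
\E G_t(g)^2\le\binom kd\,\E\big[\omega(g,X)^2v(g,X)^2\big]
\le16k^d\,\bar v(g)^2.
\]
Let $Z_k=\|\hat f_k-\E\hat f_k\|_1$ and $s_k=k^{3d/2}/\sqrt T$. Minkowski's
integral inequality and \eqref{eq:vbar} give
\begin{equation}\label{eq:variance}
(\E Z_k^2)^{1/2}\le4\sqrt{k^d/T}\int\bar v\,{\rm d}\pi_0\le Cs_k.
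\end{equation}

The bias is controlled by the error of the Gibbs algorithm, which we bound as in
\cite{hks}. Let $g\sim\pi_0$, and draw $g'$ from $\pi_0$ conditioned on
$g'(X)=g(X)$. Then $\bar f(g,X)=\E[f(g')\mid g,X]$, so
\[
\|\E\hat f_k-f\|_1\le2\,\E|\bar f(g,X)-f(g)|
\le2L\,\big(\E\rho(g,g')\big)^\alpha.
\]
Draw one more point $X_{k+1}$, and let $\phi(y)$ be the $\pi_0$-probability of
the labeling $y$ of all $k+1$ points. Given the points, $g$ and $g'$ disagree on
$X_{k+1}$ with probability $\sum2\phi(y)\phi(y')/(\phi(y)+\phi(y'))$, summed over
pairs of labelings of positive probability that differ only in the last
coordinate. Each term is at most $2\min\{\phi(y),\phi(y')\}$. Exchangeability
and \eqref{eq:oig} now give $\E\rho(g,g')\le2d/(k+1)$. Therefore
\begin{equation}\label{eq:bias}
\|\E\hat f_k-f\|_1\le4dLk^{-\alpha}.
\end{equation}

Suppose $L^2T\ge1$, and take $k=d\lceil(L^2T)^{1/(3d+2\alpha)}\rceil$. By
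\eqref{eq:variance} and \eqref{eq:bias},
\[
\E\|\hat f_k-f\|_1\le CL^{\frac{3d}{3d+2\alpha}}T^{-\frac{\alpha}{3d+2\alpha}}.
\]
By Jensen's inequality, the same bound holds for the conditional expectation
$\tilde f$ of $\hat f_k$ given the data. From a fixed countable dense subfamily
of $\{f_\theta\}$, let $f_{\hat\theta_T}$ be the first member whose distance to
$\tilde f$ is within $\eps(T,L,\alpha)$ of the infimum. Then
$\|f_{\hat\theta_T}-f\|_1\le2\|\tilde f-f\|_1+\eps(T,L,\alpha)$.

Finally, $\rho\le1$ implies $|f_\theta-1|\le L$ for all $\theta$, so a constant
estimator has risk at most $\min\{1,L\}$. This covers the cases in which the
minimum defining $\eps(T,L,\alpha)$ is $1$ or $L$, including $L^2T<1$. \qed
\end{proof}

\section{A Minimax Lower Bound}

Theorem~\ref{thm:upper} cannot be improved by more than a constant factor. For
each $d$, a single concept space shows this for all $T$, $L$, and $\alpha$.

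\begin{theorem}\label{thm:lower}
For every $d\ge1$ there are $\X$, $\D$, a class $\C$ of VC dimension $d$, and
$\pi_0$ with the following property. For all $T\ge1$, $L>0$, and
$\alpha\in(0,1]$, if $\Pi_\Theta$ is the set of priors with
$(L,\alpha)$-H\"older smooth densities, then every estimator using $d$ samples
per task has
\[
\sup_{\theta_\star\in\Theta}\E\|\pi_{\hat\theta_T}-\pi_{\theta_\star}\|
\ge c\,\eps(T,L,\alpha).
\]
\end{theorem}

\begin{proof}
Let $\D$ be uniform on $\X=[d]\times[0,1]$. For $u\in[0,1]^d$, let
$h_u(j,x)=+1$ exactly when $x\ge u_j$. These classifiers form a class of VC
dimension $d$, with $\rho(h_u,h_{u'})=\frac1d\sum_j|u_j-u'_j|$. Let $\pi_0$ be
the uniform distribution on $u$.

Put $k=\lceil(L^2T)^{1/(3d+2\alpha)}\rceil$ and
$\gamma=\frac1{8d}\min\{1,Lk^{-\alpha}\}$. Then
$\gamma\ge c\,\eps(T,L,\alpha)$ and $\gamma\le k^{3d/2}/(8\sqrt T)$. Divide
$[1/4,3/4]^d$ into $k^d$ cubes $Q$ of side $1/(2k)$. Let $\psi$ be the piecewise
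linear function with values $0,1,0,-1,0$ at $0,\frac14,\frac12,\frac34,1$. Let
$\psi_Q$ be the product of $d$ copies of $\psi$, rescaled to the sides of $Q$,
and zero outside $Q$. For each sign vector $b=(b_Q)$, the function
\[
f_b=1+\gamma\sum_Qb_Q\psi_Q
\]
is a density and is at least $1/2$. At two concepts at distance $\rho$, its
values differ by at most $\gamma\min\{2,8kd\rho\}\le L\rho^\alpha$, so it is
$(L,\alpha)$-H\"older smooth. Also $\|\psi_Q\|_1=(4k)^{-d}$.

Suppose $b$ and $b'$ differ only at $Q$. Given the points of a task, each
labeling corresponds to a box of values of $u$. The integral of $\psi_Q$ over
every such box is zero unless, for each $j$, some point $(j,x)$ of the task has
$x$ in the $j$th side of $Q$. This event has probability
$d!\,(2kd)^{-d}\le k^{-d}$. When it occurs there are $2^d$ boxes. Each has
probability at least $4^{-d}/2$ under both priors, and its two probabilities
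differ by at most $2\gamma(4k)^{-d}$. The conditional $\chi^2$ divergence is
thus at most $4\gamma^2k^{-2d}$. It follows that the Kullback--Leibler
divergence between the two laws of all $T$ tasks is at most
$4T\gamma^2k^{-3d}\le1/2$. By Pinsker's inequality, their total variation
distance is at most $1/2$.

We finish with Assouad's argument \cite{tsybakov}. Let $\hat b_Q$ be the sign
for which $1+\gamma\hat b_Q\psi_Q$ is closer to $f_{\hat\theta_T}$ in $L_1$ on
$Q$. For uniformly random $b$, each $\hat b_Q$ is wrong with probability at
least $1/4$. A wrong sign contributes at least $\gamma(4k)^{-d}$ to
$\|f_{\hat\theta_T}-f_b\|_1$. So the average risk is at least
$\gamma4^{-d}/8$. \qed
\end{proof}

\section{Adaptation to Unknown Smoothness}\label{sec:adapt}

The estimates $\hat f_k$ do not involve $L$, $\alpha$, or $\Pi_\Theta$. Part
(ii) of Theorem~\ref{thm:interp} shows that their errors are concentrated
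sharply enough for Lepski's method \cite{lepski} to choose $k$ with no
logarithmic loss.

\begin{theorem}\label{thm:adapt}
There is an estimator $\hat\pi_T$, using $d$ samples per task and depending only
on $\C$, $\D$, $\pi_0$, and the data, such that for all $\alpha\in(0,1]$, all
$L\ge T^{-1/2}$, and every true prior $\pi$ with an $(L,\alpha)$-H\"older smooth
density,
\[
\E\|\hat\pi_T-\pi\|\le C\,\eps(T,L,\alpha).
\]
\end{theorem}

\begin{proof}
We use Talagrand's inequality in the following form \cite{bousquet}. Let $Z$ be
the supremum of the empirical means, over $T$ i.i.d.\ observations, of countably
many centered functions bounded in absolute value by $b$ and with variances at
most $\kappa$. Then, with probability at least $1-e^{-u}$,
\[
Z\le2\E Z+\sqrt{2\kappa u/T}+2bu/T.
\]

By separability, $Z_k$ is such a supremum, for the centered versions of
$\int\zeta G_t\,{\rm d}\pi_0$ with $\zeta$ in a countable set of functions
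$\C\to[-1,1]$. Since $p^\phi$ is linear in $\phi$,
\[
\int\zeta G_t\,{\rm d}\pi_0=\binom kd\,p^\phi_S\big(h^*_t(X)_S\big),
\]
where $\phi(y)$ is the $\pi_0$-average of $\zeta(g)\omega(g,X)$ over
$\{g:g(X)=y\}$. Here $|\phi|\le2$, and $\phi$ is determined by $X$ and $\zeta$.
By Theorem~\ref{thm:interp}(ii), we may take $b=Ck^{2d-1/200}$ and
$\kappa=Ck^{3d-1/100}$. Let $\mathcal K$ be the set of
$k\in\{d,2d,4d,\dots\}$ with $s_k\le1$. Taking $u=k^{1/200}$ and using
\eqref{eq:variance}, we find a constant $C_0\ge4d$, depending only on $d$, with
\begin{equation}\label{eq:tail}
\P(Z_k>C_0s_k)\le\exp(-k^{1/200})\qquad\text{for all }k\in\mathcal K.
\end{equation}

Let $\hat k$ be the least $k\in\mathcal K$ such that
$\|\hat f_k-\hat f_l\|_1\le4C_0s_l$ for all $l\in\mathcal K$ with $l>k$. Let
$\hat\pi_T$ have density proportional to the positive part of $\hat f_{\hat k}$.
If that part is zero, or $\mathcal K$ is empty, let $\hat\pi_T=\pi_0$. This
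normalization at most doubles the $L_1$ error.

Let $f$ be the true density, and let $k_*$ be the least element of
$\{d,2d,4d,\dots\}$ that is at least $(L^2T)^{1/(3d+2\alpha)}$. Since $L^2T\ge1$,
we have $\min\{1,s_{k_*}\}\le C\eps(T,L,\alpha)$. We may therefore assume
$k_*\in\mathcal K$, and it suffices to bound the risk by $Cs_{k_*}$. For
$k\ge k_*$, \eqref{eq:bias} gives $\|\hat f_k-f\|_1\le C_0s_k+Z_k$. Thus, if
$\hat k\le k_*$, then $\|\hat f_{\hat k}-f\|_1\le5C_0s_{k_*}+Z_{k_*}$, which has
mean at most $Cs_{k_*}$.

If $\hat k=k>k_*$, then $k/2$ failed the test, so $Z_l>C_0s_l$ for some
$l\ge k/2$ in $\mathcal K$. By \eqref{eq:tail}, this has probability at most
$Ck^{-4d}$. By the Cauchy--Schwarz inequality and \eqref{eq:variance}, these
events contribute at most
$C\sum_{k\in\mathcal K}s_kk^{-2d}\le CT^{-1/2}\le Cs_{k_*}$ to the risk.
Averaging $\hat\pi_T$ over the extra randomness makes it a function of the data
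and does not increase the risk. \qed
\end{proof}

\section{Open Problems}

Our results settle the worst case over concept spaces when each task has $d$
samples. They do not settle the question in \cite{yhc15} of how the risk varies
with a larger number $m$ of samples per task. What is the minimax rate jointly
in $m$ and $T$? Which property of a particular triple $(\C,\D,\pi_0)$ determines
its own rate? How must the constants grow with $d$? Finally, can the exponent in
Theorem~\ref{thm:interp}(ii) be reduced to $d/2$?

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:interp}

We prove Theorem~\ref{thm:interp} in dual form, by bounding the point masses of
a signed measure in terms of its marginals on $d$ coordinates.
Lemma~\ref{lem:blocks} reduces this problem from $n$ blocks of coordinates to
$d$ blocks, losing a power of $\log n$. Lemmas~\ref{lem:tame}--\ref{lem:random}
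show that, for random blocks, the reduced problem gains a power of $n$ once a
single point mass is subtracted. The gain outweighs the loss, and this yields a
bound with no growing factor (Lemma~\ref{lem:moment}). That bound concerns a
power $\beta$ slightly below $1$. A second use of the gain raises the power
to~$1$.

Throughout, $I$ is a set of $k$ coordinates, and $A\subseteq\pmo^I$ is nonempty
with VC dimension at most $d$. Its projection to $R\subseteq I$ is $A_R$, and
$|A_R|\le(|R|+1)^d$ by Sauer's lemma. A \emph{subcube} $E$ is obtained by fixing
the values of a set $\fix(E)$ of coordinates. We identify $z\in\pmo^R$ with the
subcube $\{h:h_R=z\}$. All measures are signed. We write
$|\nu|=\sum_h|\nu(h)|$ for the norm of $\nu$, $\nu_V$ for its marginal on
$V\subseteq I$, and $\nu|_E$ for its restriction to $E$. A maximum over the
empty set is $0$. Set
\[
\eta=\frac1{100d},\qquad\beta=1-\eta,\qquad a=4d+1,\qquad n_0=\max\{8,d+1\}.
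\]

The proof of the first lemma follows \cite{pabbaraju}.

\begin{lemma}\label{lem:density}
Let $B_1,\dots,B_j\subseteq I$ be disjoint, and let $\mathcal G_l$ be the
partition of $A$ into groups of elements that agree outside $B_l$. For every
$\phi:A\to[0,\infty)$,
\[
\sum_{l=1}^j\sum_{G\in\mathcal G_l}
\Big(\sum_{h\in G}\phi(h)-\max_{h\in G}\phi(h)\Big)\le d\sum_{h\in A}\phi(h).
\]
\end{lemma}

\begin{proof}
Integrating over the level sets of $\phi$, which also have VC dimension at most
$d$, reduces the claim to $\sum_l(|A|-|A_{I\setminus B_l}|)\le d|A|$. On any
$d+1$ coordinates some pattern $y$ is missing from $A$, so $\prod_i(1+y_ih_i)$
vanishes on $A$. These relations reduce every monomial to a polynomial of degree
at most $d$. Hence the functions on $A$ have a basis of $|A|$ monomials of degree
at most $d$. The basis monomials avoiding $B_l$ are linearly independent
functions on $A_{I\setminus B_l}$, so at least $|A|-|A_{I\setminus B_l}|$ basis
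monomials meet $B_l$. Each monomial meets at most $d$ of the sets $B_l$. \qed
\end{proof}

We will also use the missing-pattern argument of \cite{yhc13}. If a measure
$\nu$ on $\pmo^S$ vanishes at some point, then
\begin{equation}\label{eq:missing}
|\nu|\le2^{|S|}\sum_{i\in S}|\nu_{S\setminus\{i\}}|.
\end{equation}
Indeed, every point is joined to that zero by a path using each direction at
most once, and a step in direction $i$ increases the absolute mass by at most
$|\nu_{S\setminus\{i\}}|$.

\begin{lemma}\label{lem:crude}
For every measure $\nu$ on $A$ and every $V\subseteq I$,
\[
|\nu_V|\le C(|V|+1)^{2d}\max_{S\subseteq V,\,|S|\le d}|\nu_S|.
\]
Consequently, if $E$ is a subcube and $U=\fix(E)$, then on $A$ we can write
$\ind_E=\sum_{S\subseteq U,\,|S|\le d}g_S$, where $g_S$ depends only on the
coordinates $S$ and $\sum_S\|g_S\|_\infty\le C(|U|+1)^{2d}$.
\end{lemma}

\begin{proof}
Since $|s|+|t|-|s+t|\le2\min\{|s|,|t|\}$, inequality \eqref{eq:oig} gives
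\[
\sum_{i\in V}\big(|\nu_V|-|\nu_{V\setminus\{i\}}|\big)\le2d\,|\nu_V|.
\]
So if $|V|=j>2d$, some coordinate can be deleted while keeping a fraction
$1-2d/j$ of the norm. Repeating this down to $2d$ coordinates loses a factor at
most $\binom j{2d}$. At most $d$ further deletions, using \eqref{eq:missing},
lose a constant factor. The second claim follows by applying the Hahn--Banach
theorem to the functional $(\nu_S)_{S\subseteq U,\,|S|\le d}\mapsto\nu(E)$. \qed
\end{proof}

Given a partition of $I$ into blocks $B_1,\dots,B_n$, possibly empty, write
$R_J=\bigcup_{l\in J}B_l$. Let $\mathcal E_J$ be the set of subcubes that fix at
most $d$ coordinates, all outside $R_J$. A sum over $(J,z)$ always ranges over
$J\subseteq[n]$ with $|J|=d$ and $z\in A_{R_J}$.

\begin{lemma}\label{lem:blocks}
For any partition of $I$ into $n\ge n_0$ blocks, there are numbers
$\Lambda(h;J,z)\ge0$, with $\sum_{h\in A}\Lambda(h;J,z)\le(\log n)^C$ for each
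$(J,z)$, such that every measure $\nu$ on $A$ and every $h\in A$ satisfy
\[
|\nu(h)|^\beta\le\sum_{(J,z)}\Lambda(h;J,z)
\max_{E\in\mathcal E_J}|\nu(z\cap E)|^\beta.
\]
\end{lemma}

\begin{proof}
Let $K=(d\log n)^{1/\eta}$. For any $J\subseteq[n]$ and $z\in A_{R_J}$, define
\[
w_J(z)=\max_E\;e^{-|\fix(E)|/K}\,|\nu(z\cap E)|,
\]
where $E$ ranges over all subcubes. For $l\in J$, let $z^l$ be the projection of
$z$ to $R_{J\setminus\{l\}}$. The \emph{$l$-siblings} of $z$ are the other
elements of $A_{R_J}$ with the same projection. We first show that
\begin{equation}\label{eq:merge}
w_J(z)^\beta\le w_{J\setminus\{l\}}(z^l)^\beta
+K^{-\eta}\sum_{z'}w_J(z')^\beta,
\end{equation}
where $z'$ ranges over the $l$-siblings of $z$.

Suppose $w=w_J(z)>0$, with the maximum attained at $E$. Call a sibling
\emph{large} if $w_J(z')\ge w/K$, and let $s$ be the number of large siblings.
For each of them, choose a coordinate of $B_l$ at which it differs from $z$.
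Form $E'$ from $E$ by fixing these coordinates to their values in $z$. Within
$A$, the set $z^l\cap E'$ is the disjoint union of $z\cap E$ and of the sets
$z'\cap E$ for some siblings that are not large. Hence
\[
\frac{w_{J\setminus\{l\}}(z^l)}{w}
\ge e^{-s/K}\Big(1-\sum_{z'\text{ not large}}\frac{w_J(z')}{w}\Big)
\ge1-\sum_{z'}\min\Big\{\frac1K,\frac{w_J(z')}{w}\Big\}.
\]
For $u\ge0$ we have $u^\beta\ge\min\{u,1\}$ and
$\min\{1/K,u\}\le K^{-\eta}u^\beta$. This proves \eqref{eq:merge}.

Next we average \eqref{eq:merge} over $l$, with weights that do not depend on
$\nu$. For each $l\in J$ we choose numbers $o_l(z)\ge0$, summing to $1$ over each
group of elements with a common projection $z^l$, in such a way that
\[
\sum_{l\in J}(1-o_l(z))\le d\qquad\text{for all }z\in A_{R_J}.
\]
Such weights exist by the minimax theorem. Indeed, for any distribution $\phi$
on $A_{R_J}$, put all the weight of each group on a maximizer of $\phi$. By
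Lemma~\ref{lem:density}, the $\phi$-average of the left side is then at most $d$.

Let $j=|J|>d$. Multiplying \eqref{eq:merge} by $o_l(z)$ and summing over $l$
gives the entrywise inequality between vectors
\[
(j-d)\,w_J^\beta\le\sum_{l\in J}P_l\,w_{J\setminus\{l\}}^\beta+Q\,w_J^\beta.
\]
Here $P_l(z,z^l)=o_l(z)$, and the other entries of $P_l$ are zero, so its columns
sum to $1$. The entry $Q(z,z')$ is $K^{-\eta}$ times the sum of $o_l(z)$ over
those $l$ for which $z$ and $z'$ are $l$-siblings. Column $z'$ of $Q$ therefore
sums to $K^{-\eta}\sum_l(1-o_l(z'))\le\delta$, where $\delta=1/\log n\le1/2$. By
the Neumann series, $((j-d)\mathrm{Id}-Q)^{-1}$ is nonnegative with column sums
at most $1/(j-d-\delta)$.

Apply this inverse, and iterate from $J=[n]$, where $w_J(h)=|\nu(h)|$, down to
$|J|=d$. Each final $J$ is reached by $(n-d)!$ orders of deletion. We obtain
$|\nu(h)|^\beta\le\sum_{(J,z)}\Lambda_0(h;J,z)\,w_J(z)^\beta$, where
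$\Lambda_0\ge0$ does not depend on $\nu$ and
\[
\sum_h\Lambda_0(h;J,z)\le\prod_{i=1}^{n-d}\frac{i}{i-\delta}
\le e^{2\delta(1+\log n)}\le e^3.
\]
Finally, apply Lemma~\ref{lem:crude} to $\nu|_z$. Since
$(u+1)^{2d}e^{-u/K}\le CK^{2d}$ for all $u\ge0$, we get
$w_J(z)\le CK^{2d}\max_{E\in\mathcal E_J}|\nu(z\cap E)|$. Take
$\Lambda=(CK^{2d})^\beta\Lambda_0$. \qed
\end{proof}

To repeat this reduction, we need a property of measures that survives
restriction to a subcube and subtraction of a point mass. Let $r\ge2$ be an
integer and $x\in[0,\infty)^I$. A measure $\nu$ on $A$ is \emph{$(r,x)$-tame} if
for every subcube $E$, with $U=\fix(E)$, there is a measure $\lambda_E$ on $E$
with at most $(r+|U|)^d$ atoms such that
\begin{equation}\label{eq:tame}
\big|(\nu|_E-\lambda_E)_V\big|\le(r+|U|+|V|)^a\max_{i\in V\setminus U}x_i
\qquad\text{for all }V\subseteq I.
\end{equation}
The atoms need not belong to $A$. We call $\nu$ \emph{$r$-admissible} if it is
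$(r,x)$-tame for some $x$ with $\|x\|_2\le1$, and $|\nu_S|\le1$ whenever
$|S|\le d$. Let $\sigma_r(h)$ be the supremum of $|\nu(h)|$ over $r$-admissible
measures on $A$. For $z\in A_R$, the symbol $\sigma_r(z)$ refers to the class
$A_R$. By Lemma~\ref{lem:crude},
\begin{equation}\label{eq:finite}
\sigma_r(h)\le C(k+1)^{2d}\qquad\text{for all }r.
\end{equation}

For $k\ge d$, call a measure $\mu$ on $A$ \emph{normalized} if
$\sum_{|S|=d}|\mu_S|^2\le1/d$. Its \emph{profile} is the vector $x$ with
$x_i=\max\{|\mu_S|:i\in S,\ |S|=d\}$. Then $\|x\|_2\le1$, and $|\mu_S|\le x_i$
whenever $|S\cup\{i\}|\le d$.

For each $S$ with $|S|\le d$ we fix a point $\xi^S\in\pmo^{I\setminus S}$. If
$|S|<d$ it is arbitrary. If $|S|=d$, we choose each $\xi^S_i$ so that
$\{h\in A:h_i\ne\xi^S_i\}$ does not shatter $S$. This is possible because $A$
does not shatter $S\cup\{i\}$.

\begin{lemma}\label{lem:tame}
There is an $r_0$, depending only on $d$, such that every normalized $\mu$ with
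profile $x$ is $(r_0,x)$-tame. One may take $\lambda_E$ to be a sum of atoms
indexed by the sets $S\subseteq U=\fix(E)$ with $|S|\le d$. The atom for $S$
agrees with $\xi^S$ outside $U$, and has absolute mass at most
$C(|U|+1)^{2d}|\mu_S|$.
\end{lemma}

\begin{proof}
Write $\ind_E=\sum_Sg_S$ as in Lemma~\ref{lem:crude}, and give the atom for $S$
the mass $m_S=\int g_S\,{\rm d}\mu$. The bounds on the number and masses of the
atoms are immediate. Both $\mu|_E$ and $\lambda_E$ are supported on $E$ and they
have the same total mass. It therefore suffices to check \eqref{eq:tame} for
nonempty $V$ disjoint from $U$.

The measure $(g_S\mu)_V-m_S\delta_{\xi^S_V}$ has total mass zero, so its norm is
at most
\[
2\|g_S\|_\infty\sum_{v\in\pmo^V,\ v\ne\xi^S_V}\big|(\mu|_v)_S\big|.
\]
If $|S|<d$, the sum is at most $|\mu_{V\cup S}|$. If $|S|=d$, none of the classes
$A\cap v$ in the sum shatters $S$. By \eqref{eq:missing}, the sum is then at most
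$2^d\sum_{i\in S}|\mu_{V\cup S\setminus\{i\}}|$. In both cases we are left with
marginals on sets $V\cup S'$ with $|S'|<d$. A subset of $V\cup S'$ of size at most
$d$ either meets $V$ or has size less than $d$, so its marginal has norm at most
$\max_{i\in V}x_i$. Applying Lemma~\ref{lem:crude} and summing over $S$ gives
\[
\big|(\mu|_E-\lambda_E)_V\big|\le C(|U|+1)^{2d}(|V|+d)^{2d}\max_{i\in V}x_i.
\]
Since $a=4d+1$, this implies \eqref{eq:tame} for large enough $r_0$. \qed
\end{proof}

From now on, write $r'=r+3d+(r+2d)^d$.

\begin{lemma}\label{lem:subtract}
Let $\nu$ be $(r,x)$-tame, let $R\subseteq I$ and $z\in A_R$, and let $E$ be a
subcube that meets $z$, with $U=\fix(E)$ of size at most $2d$. Put
$\tau=(\sum_{i\in R\setminus U}x_i^2)^{1/2}$. Then
\[
|\nu(z\cap E)-\lambda_E(z)|\le(r')^a\,\tau\,\sigma_{r'}(z).
\]
If also $\|x\|_2\le1$ and $|\nu_S|\le1$ for all $|S|\le d$, then
$|\lambda_E(z)|\le C(r')^a$.
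\end{lemma}

\begin{proof}
Each atom of $\lambda_E$ outside the subcube $z$ differs from $z$ at a coordinate
of $R\setminus U$. Choose one such coordinate per atom, and let $W$ be the set of
chosen coordinates. Then $r+|U|+|W|+d\le r'$. Form $E'$ from $E$ by fixing $W$
according to $z$. Put $m=\lambda_E(z)$ and
\[
\nu'=(\nu|_{E'})_R-m\delta_z=\big((\nu|_E-\lambda_E)|_{E'}\big)_R.
\]
The first expression shows that $\nu'$ is a measure on $A_R$ with
$\nu'(z)=\nu(z\cap E)-m$. The second shows, by \eqref{eq:tame}, that
\begin{equation}\label{eq:small}
|\nu'_S|\le\big|(\nu|_E-\lambda_E)_{S\cup W}\big|\le(r')^a\tau
\qquad\text{for }S\subseteq R,\ |S|\le d.
\end{equation}

We claim that $\nu'$ is $(r',x')$-tame, where $x'$ equals $x$ on $R\setminus U$
and is zero on $R\cap U$. Let $F$ be a subcube with $\fix(F)\subseteq R$. If $F$
is disjoint from $E'$, then it is also disjoint from $z$, so $\nu'|_F=0$ and we
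take $\lambda'_F=0$. Otherwise take
$\lambda'_F=(\lambda_{E'\cap F})_R-m\delta_z|_F$. This has at most
$(r'+|\fix(F)|)^d$ atoms, and
\[
\nu'|_F-\lambda'_F=\big(\nu|_{E'\cap F}-\lambda_{E'\cap F}\big)_R.
\]
So \eqref{eq:tame} for $\nu$ and $E'\cap F$ implies \eqref{eq:tame} for $\nu'$
and $F$, proving the claim.

If $\tau>0$, it follows that $\nu'/((r')^a\tau)$ is $r'$-admissible. If $\tau=0$,
then $\nu'=0$ by \eqref{eq:small} and Lemma~\ref{lem:crude}. In either case the
first assertion holds. For the second, $|m|\le|\nu(E')|+|\nu'_\emptyset|$, and
these two terms are bounded by Lemma~\ref{lem:crude} and \eqref{eq:small}. \qed
\end{proof}

\begin{lemma}\label{lem:random}
Let $n_0\le n\le k$, and assign the coordinates to $n$ blocks independently and
uniformly. Then $\E\sum_{|J|=d}(|R_J|+1)^d\le Ck^d$. Moreover, let $\|x\|_2\le1$
and $H=\{i:x_i>n^{-1/8}\}$. With probability at least $1/2$, every block $B$ has
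\[
|B\cap H|\le1\qquad\text{and}\qquad\sum_{i\in B\setminus H}x_i^2\le3n^{-1/8}.
\]
\end{lemma}

\begin{proof}
Each $|R_J|$ is binomial with mean $dk/n\ge1$, so $\E(|R_J|+1)^d\le C(k/n)^d$.
This gives the first claim. Since $|H|\le n^{1/4}$, two elements of $H$ share a
block with probability at most $|H|^2/(2n)\le1/4$. Also
\[
\E\sum_B\Big(\sum_{i\in B\setminus H}x_i^2\Big)^2
\le\sum_{i\notin H}x_i^4+\frac1n\le2n^{-1/4}.
\]
By Markov's inequality, the second condition fails with probability at most
$2/9$. \qed
\end{proof}

Call a partition \emph{good for $x$} if it satisfies these two conditions.
Suppose it does, and $\nu$ is $(r,x)$-tame. Given $(J,z)$ and $E\in\mathcal E_J$,
form $E^z$ from $E$ by also fixing the coordinates in $H\cap R_J$ according to
$z$. Then $z\cap E^z=z\cap E$, and $E^z$ fixes at most $2d$ coordinates.
Lemma~\ref{lem:subtract} applies with $\tau^2\le3dn^{-1/8}$, and gives
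\begin{equation}\label{eq:gain}
|\nu(z\cap E)|\le|\lambda_{E^z}(z)|+C(r')^a\,n^{-1/16}\,\sigma_{r'}(z).
\end{equation}

\begin{lemma}\label{lem:moment}
For every $r\ge2$, we have $\sum_{h\in A}\sigma_r(h)^\beta\le r^C(k+1)^d$.
\end{lemma}

\begin{proof}
Fix $k_0$. Let $\Gamma_r$ be the supremum of
$(k+1)^{-d}\sum_h\sigma_r(h)^\beta$ over all classes of VC dimension at most $d$
on $k\le k_0$ coordinates. By \eqref{eq:finite}, $\sup_r\Gamma_r<\infty$. We
claim there is a $b$, depending only on $d$, such that for all $r\ge2$ and
$n\ge n_0$,
\begin{equation}\label{eq:recursion}
r'\le r^b\qquad\text{and}\qquad
\Gamma_r\le(r\log n)^b\big(1+n^{-1/32}\,\Gamma_{r'}\big).
\end{equation}

The first inequality is clear. For the second, consider a class on $k$
coordinates. If $k<n_0$, use \eqref{eq:finite}. If $n_0\le k<n$, apply
Lemma~\ref{lem:blocks} with $k$ singleton blocks. Each $z\cap E$ then fixes at
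most $2d$ coordinates, so $|\nu(z\cap E)|\le C$ for admissible $\nu$. This gives
$\sum_h\sigma_r(h)^\beta\le(\log n)^Ck^d$.

If $k\ge n$, take a random partition into $n$ blocks. Let $\nu$ be
$r$-admissible, with associated vector $x$. When the partition is good for $x$,
Lemma~\ref{lem:blocks}, inequality \eqref{eq:gain}, and the second assertion of
Lemma~\ref{lem:subtract} give
\[
|\nu(h)|^\beta\le C(r')^a\sum_{(J,z)}\Lambda(h;J,z)
\big(1+n^{-1/32}\sigma_{r'}(z)^\beta\big).
\]
The right side is nonnegative and does not depend on $\nu$, and the inequality
holds with probability at least $1/2$. So $\sigma_r(h)^\beta$ is at most twice
the expectation of the right side. Summing over $h$,
\[
\sum_h\sigma_r(h)^\beta\le(r\log n)^C\big(1+n^{-1/32}\Gamma_{r'}\big)\,
\E\sum_{|J|=d}(|R_J|+1)^d.
\]
Lemma~\ref{lem:random} now gives \eqref{eq:recursion}.

Let $\Gamma=\sup_{r\ge2}\Gamma_r/r^{b+1}$, which is finite. Take $n=r^m$, where
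the integer $m$ depends only on $d$ and is so large that, for all $r\ge2$, both
$n\ge n_0$ and $(\log n)^bn^{-1/32}r^{b(b+1)}\le1/2$. Since
$\Gamma_{r'}\le r^{b(b+1)}\Gamma$, \eqref{eq:recursion} implies
\[
\frac{\Gamma_r}{r^{b+1}}\le\frac{(m\log r)^b}{r}+\frac\Gamma2\le C+\frac\Gamma2.
\]
Hence $\Gamma\le2C$. This bound does not depend on $k_0$. \qed
\end{proof}

It remains to pass from the power $\beta$ to the power $1$. The point is that,
for a normalized measure, the term $\lambda_{E^z}(z)$ in \eqref{eq:gain} is small
for all but a number of pairs $(J,z)$ that is polynomial in $n$.

\begin{proof}[of Theorem~\ref{thm:interp}]
The linear map $p\mapsto\sum_Sp_S$ has adjoint $\mu\mapsto(\mu_S)_{|S|=d}$, which
is injective by Lemma~\ref{lem:crude}. So every $\phi$ has a representation, and
\[
\|p^\phi\|_2=\max\Big\{\int\phi\,{\rm d}\mu:
\sum_{|S|=d}\sum_u\mu_S(u)^2\le1\Big\}.
\]
Each $\mu$ in this maximum becomes normalized on division by $\sqrt{d2^d}$. Let
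$\sigma(h)$ be the maximum of $\mu(h)$ over normalized $\mu$. It suffices to
prove that $\sum_h\sigma(h)\le Ck^d$, and that $|\mu|\le Ck^{d-1/200}$ for every
normalized $\mu$.

For $n_0\le n\le k$, take a random partition into $n$ blocks, and set
\[
M(h)=\sum_{(J,z)}\Lambda(h;J,z)\big(1+\sigma_{r_0'}(z)^\beta\big).
\]
By Lemmas~\ref{lem:blocks}, \ref{lem:random}, and \ref{lem:moment},
\begin{equation}\label{eq:M}
\E\sum_hM(h)\le(\log n)^Ck^d.
\end{equation}

Let $\mu$ be normalized with profile $x$, and suppose the partition is good for
$x$. With $H$ as in Lemma~\ref{lem:random}, call $(J,z)$ \emph{exceptional} if
$z$ agrees with $\xi^S$ on $R_J\setminus H$ for some $S\subseteq H$ with
$|S|\le d$. There are at most $\binom nd(|H|+1)^d2^d\le Cn^{5d/4}$ exceptional
pairs.

Take the measures $\lambda_{E^z}$ from Lemma~\ref{lem:tame}. For every pair we
have $|\lambda_{E^z}(z)|\le C$. Note that $E^z$ fixes no coordinate of
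$R_J\setminus H$. So if $(J,z)$ is not exceptional, every atom of
$\lambda_{E^z}$ in $z$ is indexed by a set $S\not\subseteq H$. Such a set has
$|\mu_S|\le n^{-1/8}$, and therefore $|\lambda_{E^z}(z)|\le Cn^{-1/8}$.
Lemma~\ref{lem:blocks} and \eqref{eq:gain} now give
\begin{equation}\label{eq:final}
|\mu(h)|^\beta\le\Delta(h)+Cn^{-\beta/16}M(h),
\qquad\sum_h\Delta(h)\le(\log n)^Cn^{5d/4},
\end{equation}
where $\Delta(h)$ is $C$ times the sum of $\Lambda(h;J,z)$ over the exceptional
pairs.

To prove (i), choose $C_1$, depending only on $d$, such that always
$\Delta(h)\le C_1n^{2d}$ and, by Lemma~\ref{lem:crude}, $\sigma(h)\le C_1k^{2d}$.
Let $N(t)$ be the number of $h$ with $\sigma(h)>t$, and put
\[
n=\Big\lfloor\big(t^\beta/(2C_1)\big)^{1/(2d)}\Big\rfloor.
\]
There is a $t_0\ge3$, depending only on $d$, such that $n\ge n_0$ for $t\ge t_0$.
If also $N(t)>0$, then $t\le C_1k^{2d}$, and so $n\le k$. For each $h$ with
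$\sigma(h)>t$, apply \eqref{eq:final} to a measure attaining $\sigma(h)$. With
probability at least $1/2$ we get $t^\beta/2\le Cn^{-\beta/16}M(h)$, and hence
$t^\beta\le Cn^{-\beta/16}\,\E M(h)$. Summing over these $h$ and using
\eqref{eq:M},
\[
N(t)\le Ck^d(\log t)^C\,t^{-\beta-\beta^2/(32d)}\qquad\text{for }t\ge t_0.
\]
Our choice of $\beta$ gives $\beta+\beta^2/(32d)\ge1+1/(50d)$. Therefore
\[
\sum_h\sigma(h)\le t_0|A|+\int_{t_0}^\infty N(t)\,{\rm d}t\le Ck^d.
\]

To prove (ii), we may assume $k\ge n_0^2$, by Lemma~\ref{lem:crude}. Take
$n=\lceil\sqrt k\rceil$, and sum \eqref{eq:final} over $h$ for a single
normalized $\mu$. The resulting inequality holds with probability at least
$1/2$, so \eqref{eq:M} gives
\[
\sum_h|\mu(h)|^\beta\le(\log k)^C\big(k^{5d/8}+k^{d-\beta/32}\big)
\le Ck^{d-1/40}.
\]
Since $|\mu(h)|^\eta\le(C_1k^{2d})^\eta\le Ck^{1/50}$, we conclude that
$|\mu|\le Ck^{d-1/200}$. \qed
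\end{proof}

\paragraph{Remark:} The proof of Theorem 1 in \cite{yhc15} uses a counterpart of
Lemma~\ref{lem:crude}, which bounds each point mass by $(k-d)^2d$ times the
largest absolute entry of a marginal on $d$ coordinates. That bound fails for
$d\ge3$ and large $k$. To see this, identify concepts with subsets of $[k]$ of
size at most $d$, and take
$\mu=\sum_{|S|=d}\sum_{S'\subseteq S}(-1)^{|S'|}\delta_{S'}$, which is a multiple
of a difference of two priors. Every such marginal has entries $\pm1$, while the
empty set has mass $\binom kd$. Our argument does not use that step, and
Theorem~\ref{thm:upper} implies the rate stated there.

\end{document}
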